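# KERNEL Q-LEARNING CONVERGES ONLY UP TO THE SOBOLEV EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barty, Girardeau, Roy and Strugarek proved an $L^2$ convergence theorem for a Q-learning algorithm with shrinking kernels, continuous states and finitely many controls. We determine how far the norm can be strengthened for this algorithm. Consider finite-horizon problems on a cube of dimension $d\ge2$, with sampling densities bounded below and Q-functions of Hölder smoothness $s<d/2$. The critical exponent is $p^*=2d/(d-2s)$. For $p<p^*$, the suitably tuned Gaussian algorithm converges almost surely in $L^p$. For each $p>p^*$, there is a two-stage deterministic problem with polynomial dynamics on which the $L^p$ error is almost surely unbounded. This holds for every Schwartz kernel of nonzero integral, all deterministic steps in $(0,1]$ and all deterministic nonincreasing bandwidths that satisfy the original summability conditions.

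Finiteness of the control set cannot be dropped either. On a Lipschitz problem with five continuous control variables and one switch, the Gaussian algorithm with exact minimization has value estimates that are unbounded below with probability at least $1/2$, for every such tuning.

## 1. Introduction

In a Markov decision problem, the Q-function gives the best expected cost that can follow each state and control. With finitely many states, Q-learning recovers it uniformly [WD92]. Uniformity matters because the estimate is later evaluated at particular states and minimized over controls.

Barty, Girardeau, Roy and Strugarek [BGRS06] extended Q-learning to continuous states by spreading each temporal difference with a kernel of vanishing bandwidth. They obtained almost sure convergence in $L^2$ of the sampling law. They also observed that kernels could be used in the control variable, and set this aside because the minimization would be difficult. We ask whether their algorithm converges in a stronger norm, and whether computation is the only obstacle to continuous controls.

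Uniform guarantees are known for methods built from averaging operators, which do not expand the supremum norm [Gor95, OS02, SS04, Wan26]. The update of [BGRS06] is not of this kind. The classical divergence examples [Bai95, TV96] use a fixed approximation space and feed an estimate back into its own target. Repeated smoothing of residuals can also diverge when the kernel is not positive definite [CHM08]. Neither mechanism is present for shrinking Gaussian kernels in finite horizon.

In regression, general uniform bounds for least squares lose $d/2$ derivatives [New97] or need source and embedding conditions [FS20]. The loss disappears for suitable local bases and regular designs [CC15]. The closest negative result we know is that of Hou and Li [HL26]. They construct special kernels for which ridge regression misses the optimal Hölder bias bound, and note that these examples do not exclude every tuning scheme. For continuous controls, fitted Q-iteration succeeds under coverage and regularity assumptions [AMS07, HCK26].

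We show that kernel Q-learning loses the full $d/2$ derivatives in the supremum norm, with every smooth kernel and every admissible tuning, as defined in section 2.1. More precisely, let $d\ge2$, and consider problems with $C^s$ Q-functions and sampling densities bounded below. The best $L^p$ error that can be guaranteed at bandwidth $\eta$ is
$$\eta^{\,s-d/2+d/p},\qquad 2\le p\le\infty,$$
up to arbitrarily small powers of $\eta$. The hard problem is chosen before the kernel and the tuning.

The cause is a Runge phenomenon (see [PD05] for Gaussian interpolation). One control compresses the state space into a cusp thinner than the bandwidth. The algorithm fits a kink of the cost across this cusp, and the fit overshoots in the surrounding region, which is visited much less often.

In section 2, we recall the algorithm and prove the matching bounds. In section 3, we carry the overshoot through a minimization over continuous controls.

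## 2. Theoretical Framework

### 2.1. The algorithm

Let $S=[-1,1]^d$. We consider dynamics $X_{j+1}=f_j(X_j,U_j,W_{j+1})$ in $S$, for $0\le j<T$, with independent noises and finite control sets. The running costs $L_j$ and the final cost $G$ are bounded, and all data are Borel. The optimal functions satisfy
$$V_T^*=G,\qquad Q_j^*(x,u)=\mathbb E\big[L_j(x,u,W_{j+1})+V_{j+1}^*(f_j(x,u,W_{j+1}))\big],\qquad V_j^*=\min_uQ_j^*(\cdot,u).$$
Episodes are independent and start from a fixed law. Controls are drawn independently, with fixed probabilities at least $\underline\pi>0$. Let $\mu_j$ be the law of $(X_j,U_j)$.

**Algorithm 2.1** ([BGRS06]). *Set $Q_j^0=0$ for $j<T$. Write $V_T^k=G$ and $V_j^k=\min_uQ_j^k(\cdot,u)$. At step $k\ge1$, draw an episode and set*
$$\Delta_j^k=L_j(X_j^k,U_j^k,W_{j+1}^k)+V_{j+1}^{k-1}(X_{j+1}^k)-Q_j^{k-1}(X_j^k,U_j^k),$$
$$Q_j^k(x,u)=Q_j^{k-1}(x,u)+\rho_k\,\Delta_j^k\,\mathbf 1_{\{u=U_j^k\}}\,K\big((x-X_j^k)/\eta_k\big).$$

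A *smooth kernel* is a real Schwartz function $K$ with $\int K\ne0$. The *Gaussian kernel* is $e^{-|x|^2}$. A deterministic schedule $(\rho_k,\eta_k)$ is *admissible* if $0<\rho_k\le1$, the bandwidths are nonincreasing and tend to zero, and
$$\sum_k\rho_k\eta_k^d=\infty,\qquad \sum_k\rho_k\eta_k^N<\infty\quad\text{for some }N.\tag{1}$$
Condition (4c) of [BGRS06], with the normalization $\varepsilon_k=\eta_k^d$, is the case $N=2d$. Their conditions (4a) and (4b) concern the iterates themselves. We neither assume nor verify them, so our examples do not contradict their theorem.

### 2.2. The critical exponent

For $s>0$, let $C^s$ consist of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. Thus $s=1$ means Lipschitz. A problem belongs to $\mathcal C(d,s)$ if, for each $j<T$:

- the law of $X_j$ dominates a positive multiple of Lebesgue measure on $S$;
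- each $Q_j^*(\cdot,u)$ extends to a compactly supported $C^s$ function on $\mathbb R^d$.

Put $\gamma_p=s-d/2+d/p$. For an integer $r\ge1$, define
$$F_r(x)=(x_1^r,\ x_1^{r+1}x_2,\ \dots,\ x_1^{r+1}x_d).$$

**Problem $A_r$.** The horizon is $2$ and $X_0$ is uniform on $S$. At time $0$, two controls, drawn with equal probabilities, lead to $X_1=X_0$ and $X_1=F_r(X_0)$ respectively. At time $1$ there is one control, and $X_2=X_1$. The only cost is $G(x)=(x_2)_+^s$.

The optimal Q-functions are $G$ and $G\circ F_r$, so this problem belongs to $\mathcal C(d,s)$.

**Theorem 2.2.** *Let $d\ge2$, $s>0$, $2\le p\le\infty$ and $\gamma>\gamma_p$. There is an $r$ such that, on Problem $A_r$, for every smooth kernel and every admissible schedule,*
$$\limsup_{k\to\infty}\ \eta_k^{-\gamma}\,\|Q_1^k-Q_1^*\|_{L^p(S)}=\infty\quad\text{a.s.}$$
*The same therefore holds in $L^p(\mu_1)$. For $d\ge3$, $s=1$, $p=\infty$ and $\gamma=0$, one may take $r=6$.*

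**Theorem 2.3.** *Let $K$ be Gaussian, and fix $d\ge1$, $s>0$ and $T$. There is an admissible schedule such that, on every problem of $\mathcal C(d,s)$ with horizon $T$, almost surely*
$$\eta_k^{-\gamma}\,\|Q_j^k-Q_j^*\|_{L^p(\mu_j)}\longrightarrow0\qquad\text{for all } j<T,\quad 2\le p\le\infty,\quad \gamma<\gamma_p.$$
*If $2s<d$, the schedule can be chosen to satisfy (1) with $N=2d$.*

Taking $\gamma=0$ gives the threshold $p^*=2d/(d-2s)$. For $d\geq2$, uniform convergence on the class is thus attainable when $s>d/2$ and unattainable when $s<d/2$. Moreover, no exponent $p>2$ works for Lipschitz problems in all dimensions.

*Remark 2.4.* We do not decide the endpoint $\gamma=\gamma_p$, and the rates are in terms of the bandwidth, not the number of episodes. The obstruction belongs to the algorithm. In Problem $A_r$, the data at time $1$ are exact values of $G$ at a dense sequence of points, so even the nearest neighbour rule converges uniformly.

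### 2.3. Testing the iterates

Fix an admissible schedule. For $h=2^{-\ell}$, let
$$I=\{k:h/2<\eta_k\le h\},\qquad \sigma_\ell=\sum_{k:\,\eta_k>h/2}\rho_k\eta_k^d.$$
Since $\sigma_\ell\to\infty$, the series $\sum_\ell(\sigma_\ell-\sigma_{\ell-1})/\sigma_\ell$ diverges (Abel–Dini). Hence $\sigma_\ell-\sigma_{\ell-1}\ge\sigma_\ell/\ell^2$ for infinitely many $\ell$, which we call *good*.

Let $J$ be the interval $I$ without its first index, and put $t=\sum_{k\in J}\rho_k$. Then $t\ge h^{-d}(\sigma_\ell-\sigma_{\ell-1})-1$. For large good $\ell$, this and (1) give
$$h^{-d}\le\sigma_\ell h^{-d}\le2\ell^2t,\qquad \sum_{k\le\max I}\rho_k\le Ch^{-N}.\tag{2}$$
For a sequence of functions $v_k$, write $\bar v=t^{-1}\sum_{k\in J}\rho_kv_{k-1}$.

Let $\kappa>0$ be a small number, to be chosen last. We write $X\preceq Y$ if $X\le Ch^{-c\kappa}Y$ for large good $\ell$. Here $C$ is deterministic and independent of $\ell$, while $c$ depends only on $d,s,r$ and the integer $n$ of Lemma 2.7. In particular, $\ell\preceq1$ and $t^{-1}\preceq h^d$. The symbol $O(h^\infty)$ means $O(h^m)$ for every $m$.

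A family of functions $v$ is *moderate* if there are $A$ and constants $C_m$ such that $\|D^mv\|_\infty\le C_mh^{-A-m}$ on $\mathbb R^d$ for every $m\ge0$. The first lemma is a standard inverse inequality.

**Lemma 2.5.** *On a cube $B$ of side $b$, for $0\le i<m$ and $1\le p\le\infty$,*
$$b^i\|D^iv\|_{L^\infty(B)}\le C\big(b^{-d/p}\|v\|_{L^p(B)}+b^m\|D^mv\|_{L^\infty(B)}\big).\tag{3}$$
*If $v$ is moderate and $\Omega$ is a cube of side at least $h$, then for all $i$ and $R$,*
$$h^i\|D^iv\|_{L^\infty(\Omega)}\le C\big(h^{-d/2-\kappa(i+d)}\|v\|_{L^2(\Omega)}+h^R\big).\tag{4}$$

*Proof.* For (3), subtract a Taylor polynomial of degree $m-1$, rescale, and use the equivalence of norms on polynomials of that degree. For (4), apply (3) to subcubes of side $h^{1+\kappa}$, with $p=2$ and $m$ large. □

Fix a closed ball $B_0$ around the origin on which $\widehat K$ does not vanish. The next lemma lets us treat all schedules at once.

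**Lemma 2.6.** *Let $v_k$, $k\in I$, be bounded functions with $v_k=v_{k-1}+c_kK((\cdot-Y_k)/\eta_k)$ for $k\in J$. Let $\Psi$ range over a bounded set of Schwartz functions with Fourier support in $B_0$. For $b\ge h$, $z\in\mathbb R^d$ and $m\ge0$,*
$$\Big|\sum_{k\in J}c_k\Psi\Big(\frac{Y_k-z}b\Big)\Big|\le C_m\Big(\frac bh\Big)^d\max_{k\in I}\,\sup_x\frac{|v_k(x)|}{(1+|x-z|/b)^m}.$$

*Proof.* For $0<\lambda\le1$, define $\widehat\Theta_\lambda(\xi)=\widehat\Psi(\xi)/\widehat K(-\lambda\xi)$. Both $\Theta_\lambda$ and $\partial_\lambda\Theta_\lambda$ stay bounded in the Schwartz space. Put $\nu_\eta(x)=\eta^{-d}\Theta_{\eta/b}((x-z)/b)$. Taking Fourier transforms shows that
$$\int\nu_\eta(x)K((x-y)/\eta)\,dx=\Psi((y-z)/b).$$
The sum to be bounded is therefore $\sum_{k\in J}\int\nu_{\eta_k}(v_k-v_{k-1})$. For $h/2\le\eta\le h$,
$$|\nu_\eta(x)|+h|\partial_\eta\nu_\eta(x)|\le C_mh^{-d}(1+|x-z|/b)^{-m-d-1}.$$
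The total variation of $\eta_k$ on $I$ is at most $h$, so summation by parts gives the result. □

We now build a function that detects the kink on the cusp and is almost orthogonal there to every moderate function of controlled size. Let $\omega$ be the law of $F_r(X)$ for $X$ uniform on $S$. Put $a=h^{1-2\kappa}$ and $z=(a,0,\dots,0)$. Let $\Omega$ be the cube with centre $z$ and half-side $h^{1-\kappa}$.

Let $P_n$ be the Legendre polynomial of degree $n$, and put
$$a_n=\int_0^1\zeta^sP_n(\zeta)\,d\zeta.$$
Since $\zeta_+^s$ is not a polynomial on $[-1,1]$, infinitely many $a_n$ are nonzero. For $s=1$ and even $n\ge2$, one has $a_n=-P_n(0)/((n-1)(n+2))\ne0$.

**Lemma 2.7.** *Let $d\ge2$, $n\ge1$, $a_n\ne0$ and $\kappa<1/(4r+4)$. Put*
$$\alpha=s+\frac{s+n+1}r,\qquad\beta=\frac{2n+1}r.$$
*There are functions $\varphi(x)=\Phi_h((x-z)/h)$, with $\Phi_h$ bounded in the Schwartz space and Fourier supported in $B_0$, such that:*

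1. *$h^\alpha\preceq|\int\varphi G\,d\omega|$ if $G$ is bounded and equals $(x_2)_+^s$ on $\Omega$;*
2. *$\int\varphi^2\,d\omega\preceq h^\beta$;*
3. *$|\int\varphi v\,d\omega|\preceq Mh^\beta$ if $v$ is moderate and $\|v\|_{L^2(\Omega)}\preceq Mh^{d/2}$, where $M$ is a fixed power of $h$.*

*Proof.* Under $\omega$, the coordinate $x_1$ has density proportional to $x_1^{1/r-1}$ on $(0,1)$. Given $x_1>0$, the other coordinates are independent and uniform on $[-w(x_1),w(x_1)]$, where $w(y)=y^{1+1/r}$. On $\Omega$ we have $x_1/a=1+O(h^\kappa)$. Also $w(a)/h\to0$, so the fibres that meet $\Omega$ lie inside it. With $\theta=(w(a)/h)^n$,
$$h^{n/r}\le\theta\preceq h^{n/r},\qquad\omega(\Omega)\preceq h^{1/r}.$$

Let $\tilde w$ be the Taylor polynomial of $w$ at $a$, of a fixed degree at least $n/(r\kappa)$. Then $\tilde w/w=1+O(\theta)$ on $\Omega$. Define
$$\Pi(x)=\Big(\frac{\tilde w(x_1)}h\Big)^nP_n\Big(\frac{x_2}{\tilde w(x_1)}\Big).$$
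This is a homogeneous polynomial in $\tilde w(x_1)/h$ and $x_2/h$. It is therefore a polynomial in $(x-z)/h$ with bounded degree and bounded coefficients.

Choose a Schwartz function $\chi\ge0$ with $\chi(0)>0$ and Fourier support in $B_0$. Set
$$\varphi(x)=\chi((x-z)/h)\,\Pi(x).$$
This function has the required form and is $O(h^\infty)$ outside $\Omega$. On $\Omega\cap\operatorname{supp}\omega$, write $x_2=w(x_1)\zeta$. Then
$$\Pi(x)=(w(x_1)/h)^n\big(P_n(\zeta)+O(\theta)\big).\tag{5}$$
Hence $|\varphi|\le C\theta$ there, which proves assertion 2.

For assertion 3, inequality (4) gives $h^i|D^iv|\preceq M$ on $\Omega$ for $i\le n$. The same bounds hold for $\chi((x-z)/h)v(x)$. Expand this product in $x_2$ about $0$, to degree $n-1$. The polynomial part is orthogonal to $P_n(\zeta)$, and the remainder is $\preceq\theta M$. By (5), the average of $\varphi v$ over $\zeta$ has absolute value $\preceq\theta^2M$. Multiplying by $\omega(\Omega)$ proves the assertion.

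For assertion 1, put $y=(x_1-a)/h$. By (5), uniformly on $\Omega$, the conditional mean of $\varphi G$ given $x_1$ is
$$\theta\,w(a)^s\Big(\tfrac12a_n\chi(y,0,\dots,0)+o(1)(1+|y|)^{-2}\Big).$$
Thus $\int\varphi G\,d\omega$ is asymptotic to a nonzero multiple of $\theta\,w(a)^s\,h\,a^{1/r-1}=h^{\alpha+O(\kappa)}$. □

### 2.4. Divergence proof

*Proof of Theorem 2.2.* Write $q_k=Q_1^k$, $e_k=q_k-G$ and $Y_k=X_1^k$. The $Y_k$ are independent, and their law $\mu$ is the equal mixture of $\omega$ and the uniform law on $S$. The recursion is
$$q_k=q_{k-1}-\rho_ke_{k-1}(Y_k)K((\cdot-Y_k)/\eta_k).\tag{6}$$

**1. Choice of the problem.** Put $\gamma'=\gamma-d/p$, so that $\gamma'>s-d/2$. Decreasing $\gamma$ strengthens the conclusion, so we may assume $\gamma'<s$. Let $n\to\infty$ along indices with $a_n\ne0$, and take $r=\lceil2n/d\rceil$. Then $\alpha\to s+d/2$ and $\beta\to d$. We can therefore fix $n$ and $r$ with
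$$\alpha<\gamma'+\beta',\qquad\text{where }\beta'=\min(\beta,d).\tag{7}$$
This choice involves neither the kernel nor the schedule. In the special case of the statement, $n=8$ and $r=6$ give $\alpha=8/3<17/6=\beta'$.

Put $M=h^{\gamma'}$ and fix an integer $C_0$. Let $\mathcal E_k$ be the event that $\|e_i\|_{L^p(S)}\le C_0\eta_i^\gamma$ for $1\le i\le k$, and let $\mathcal E=\bigcap_k\mathcal E_k$. It suffices to prove $\mathbb P(\mathcal E)=0$.

**2. Bounds on $\mathcal E_k$, for $k\in I$.** Let $B=1+\max_{i\le k}\|q_i\|_{L^\infty(S)}$. By (2) and (6),
$$\|D^mq_i\|_\infty\le C_mBh^{-N-m}\qquad(i\le k,\ m\ge0).$$
On $\mathcal E_k$ we also have $\|q_i\|_{L^p(S)}\le Ch^{-|\gamma|}$. Apply (3), with derivative orders $0$ and $1$, on subcubes of $S$ whose side is a small multiple of $h^{N+1}$. This gives
$$B\le Ch^{-|\gamma|-(N+1)d/p}+B/2.$$
So $q_k$ is moderate, with deterministic constants.

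On $\Omega$ we have $|G|\preceq h^s\le M$. Moreover, $\|e_k\|_{L^p(S)}\le CMh^{d/p}$. Hölder's inequality and (4) now give
$$\|q_k\|_{L^2(\Omega)}\preceq Mh^{d/2},\qquad \sup_\Omega\,(|q_k|+|e_k|)\preceq M.\tag{8}$$

**3. The averaged error is almost orthogonal to $\varphi$.** Apply Lemma 2.6 with $b=h$ and $m$ large. Using (8) inside $\Omega$ and moderation outside it, we obtain on $\mathcal E$
$$\Big|\sum_{k\in J}\rho_ke_{k-1}(Y_k)\varphi(Y_k)\Big|\preceq M.$$
Consider the martingale sum
$$Z=\sum_{k\in J}\rho_k\mathbf 1_{\mathcal E_{k-1}}\Big(e_{k-1}(Y_k)\varphi(Y_k)-\int e_{k-1}\varphi\,d\mu\Big).$$
Assertion 2 of Lemma 2.7 gives $\int\varphi^2d\mu\preceq h^{\beta'}$. Since $\rho_k\le1$, (8) yields $\mathbb EZ^2\preceq tM^2h^{\beta'}$.

By Chebyshev's inequality, $|Z|\le\ell(\mathbb EZ^2)^{1/2}$ outside an event $\mathcal B_\ell$ of probability at most $\ell^{-2}$. Divide by $t$ and use $t^{-1}\preceq h^d\le h^{\beta'}$. On $\mathcal E\setminus\mathcal B_\ell$, we get
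$$\Big|\int(\bar q-G)\varphi\,d\mu\Big|\preceq Mh^{\beta'}.\tag{9}$$

**4. Conclusion.** By (8), the uniform part of $\mu$ contributes $\preceq Mh^d$ to (9). The average $\bar q$ is moderate and satisfies the first bound of (8), so $|\int\bar q\varphi\,d\omega|\preceq Mh^\beta$. On $\mathcal E\setminus\mathcal B_\ell$ we therefore have
$$h^\alpha\preceq\Big|\int G\varphi\,d\omega\Big|\preceq h^{\gamma'+\beta'}.$$
For sufficiently small $\kappa$, this contradicts (7) at every large good $\ell$. Hence $\mathbb P(\mathcal E)\le\ell^{-2}$ for infinitely many $\ell$, and $\mathbb P(\mathcal E)=0$. □

### 2.5. Convergence proof

From now on $K$ is Gaussian. The reproducing kernel Hilbert space $\mathcal H_\eta$ of $K((x-y)/\eta)$ has the norm
$$\|v\|_\eta^2=c_d\,\eta^{-d}\int|\widehat v(\xi)|^2e^{\eta^2|\xi|^2/4}\,d\xi$$
[Wen05, Theorem 10.12]. Thus $\eta^d\|v\|_\eta^2$ is nondecreasing in $\eta$ (see also [SHS06]). The Cauchy–Schwarz inequality gives $\|v\|_\infty\le\|v\|_\eta$ and $\|D^mv\|_\infty\le C_m\eta^{-m}\|v\|_\eta$. For functions of $(x,u)$ we add the squared norms over $u$.

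The next lemma combines this monotonicity with the usual energy inequality for online least squares [CLW96].

**Lemma 2.8.** *Let $0\le\rho_k\le1$ and let $\eta_k$ be nonincreasing. If $v_0=0$ and*
$$v_k=v_{k-1}+\rho_k(y_k-v_{k-1}(Y_k))K((\cdot-Y_k)/\eta_k),$$
*then*
$$\eta_k^d\|v_k\|_{\eta_k}^2+\sum_{i\le k}\rho_i\eta_i^d\,v_{i-1}(Y_i)^2\le\sum_{i\le k}\rho_i\eta_i^d\,y_i^2.$$

*Proof.* Expanding the square and using $\rho_k^2\le\rho_k$ gives
$$\|v_k\|_{\eta_k}^2\le\|v_{k-1}\|_{\eta_k}^2+\rho_k\big(y_k^2-v_{k-1}(Y_k)^2\big).$$
Multiply by $\eta_k^d$, use the monotonicity, and sum. □

*Proof of Theorem 2.3.* We keep the kernel fixed on long blocks. Within a block we use the spectral calculus that is standard for kernel stochastic gradients [DB16].

**1. The schedule.** Fix $\Lambda>d+2s$, with $\Lambda<2d$ if $2s<d$. For $\ell\ge1$, put $h=2^{-\ell}$ and $t=h^{-\Lambda}$. Block $\ell$ consists of $n_\ell=\lceil t^{T+4}\rceil$ steps, with bandwidth $h$ and step size $\rho=t/n_\ell$. Then (1) holds for every $N>\Lambda$.

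Up to the end of block $\ell$, we have $\sum\rho_k\eta_k^d\le Cth^d$. Lemma 2.8 and backward induction on $j$ give, throughout that block,
$$\|Q_j^k\|_h\le Ct^{(T-j)/2},\qquad|\Delta_j^k|\le Ct^{T/2}.\tag{10}$$
We shall prove by backward induction that, almost surely and uniformly over $k$ in block $\ell$,
$$\|Q_j^k-Q_j^*\|_{L^2(\mu_j)}=O(\ell^{T-j}h^s).\tag{$P_j$}$$
The implied constants may be random.

**2. The recursion in a block.** Fix $j$, assume $(P_{j+1})$ if $j<T-1$, and drop the index $j$ from $Q_j$. Put $\epsilon_\ell=\ell^{T-j-1}h^s$. With the iterate held fixed, define
$$\delta^k(x,u)=\mathbb E_W\big[(V_{j+1}^k-V_{j+1}^*)(f_j(x,u,W_{j+1}))\big].$$
This vanishes if $j=T-1$. Otherwise, as in [BGRS06], Jensen's inequality gives
$$\|\delta^k\|_{L^2(\mu_j)}\le\underline\pi^{-1/2}\|Q_{j+1}^k-Q_{j+1}^*\|_{L^2(\mu_{j+1})}=O(\epsilon_\ell).$$

Let $\psi$ be a real Schwartz function whose Fourier transform is supported in $B_0$ and equals $1$ near $0$. Let $g_\ell$ be the convolution of the extension of $Q^*$ with $h^{-d}\psi(\cdot/h)$. By Taylor's formula, $g_\ell-Q^*=O(h^s)$ both uniformly and in $L^2(\mathbb R^d)$. The Fourier support then gives $\|g_\ell-g_{\ell-1}\|_h=O(h^{s-d/2})$.

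Let $\iota:\mathcal H_h\to L^2(\mu_j)$ be the restriction map, which has norm at most $1$. Put $P=\mathrm{Id}-\rho\iota^*\iota$. Number the iterates of the block from $0$ to $n_\ell$. Then
$$Q^i-g_\ell=P^i(Q^0-g_\ell)+\rho\sum_{m<i}P^{i-1-m}\iota^*(Q^*-g_\ell+\delta^m)+R^i.\tag{11}$$
Here $R^i=\rho\sum_{m=1}^iP^{i-m}\xi^m$, where the $\xi^m$ are martingale differences with $\|\xi^m\|_h\le Ct^{T/2}$.

The inequality $x(1-x)^m\le1/(m+1)$ on $[0,1]$ gives
$$\|P^m\iota^*\|=\|\iota P^m\|\le\frac1{\sqrt{\rho(m+1)}},\qquad \max\big(\|\rho\iota P^m\iota^*\|,\ \|P^m-P^{m+1}\|\big)\le\frac1{m+1}.\tag{12}$$
Since $\log n_\ell=O(\ell)$, summation by parts and Doob's inequality yield
$$\mathbb E\max_i\|R^i\|_h^2\le C\ell^2n_\ell\rho^2t^T\le C\ell^2t^{-2}.$$
By the Borel–Cantelli lemma, $\max_i\|R^i\|_h=O(h^s)$ almost surely.

**3. Passing between blocks.** Let $b'_\ell$ and $b_\ell$ be the values of $t^{-1/2}\|Q^i-g_\ell\|_h$ at the start and at the end of block $\ell$. Norm monotonicity, (11) and (12) give
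$$b'_\ell\le2^{-(\Lambda-d)/2}b_{\ell-1}+O(h^s),\qquad b_\ell\le b'_\ell+O(\epsilon_\ell).$$
As $(\Lambda-d)/2>s$, both sequences are $O(\epsilon_\ell)$.

Now apply $\iota$ to (11). By (12), the last two terms are $O(\ell\epsilon_\ell)$, uniformly in $i$. For $i=n_\ell$, the first term has norm at most $b'_\ell$. So $(P_j)$ holds at the ends of the blocks.

For the other $i$, use $\iota P^i=(\mathrm{Id}-\rho\iota\iota^*)^i\iota$. The first term then has norm at most $\|Q^0-g_\ell\|_{L^2(\mu_j)}$. This is $O(\ell\epsilon_\ell)$ by the estimate at the end of the preceding block. Hence $(P_j)$ holds.

**4. Other exponents.** By (10), the functions $Q_j^k-g_\ell$ are moderate. Apply (4) on $S$, using $(P_j)$ and the lower bound on the sampling law. For every $\kappa'>0$, we get
$$\|Q_j^k-Q_j^*\|_{L^\infty(\mu_j)}=O(h^{s-d/2-\kappa'}).$$
The inequality $\|e\|_p\le\|e\|_2^{2/p}\|e\|_\infty^{1-2/p}$ completes the proof. □

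## 3. A Task with Continuous Controls

Optimization over actions can exploit approximation errors [TS93]. With finitely many controls, Theorem 2.3 shows that the overshoot does not destroy convergence in $L^2$. A continuous control, however, can aim at the small region where the overshoot occurs.

**Problem $B$.** Let $d\ge5$, $T=2$ and $X_0=0$. The control at time $0$ is a pair $(u,i)\in S\times\{0,1\}$, drawn uniformly. It leads to
$$X_1=H(u):=|u_1|\,u\quad\text{if }i=0,\qquad X_1=F_{11}(u)\quad\text{if }i=1.$$
At time $1$ there is one control, and $X_2=X_1$. The only cost is
$$G(x)=\operatorname{sgn}(x_1)\min\big(|x_1|,(x_2)_+\big).$$
All the data are Lipschitz, and $V_0^*(0)=-1$.

We apply the extension mentioned in [BGRS06, section 2.3]. If $(U_k,i_k)$ is drawn, the kernel at time $0$ is $\mathbf 1_{\{i=i_k\}}K(x/\eta_k)K((u-U_k)/\eta_k)$, with $K$ Gaussian. The minimum defining $V_0^k$ is computed exactly.

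**Theorem 3.1.** *On Problem $B$, for every admissible schedule, the sequence $Q_0^k(0,\cdot)$ is almost surely unbounded on the control set, and*
$$\mathbb P\Big(\liminf_{k\to\infty}V_0^k(0)=-\infty\Big)\ge\frac12.$$

*Proof.* Write $q_k=Q_1^k$, $v_k(u)=Q_0^k(0,(u,0))$, $Y_k=X_1^k$ and $\mathbf 1_k=\mathbf 1_{\{i_k=0\}}$. The law of $Y_k$ is $\mu=(\omega+\omega')/2$, where $\omega'$ is the law of $H(U_k)$. We use the notation of section 2.3 with $s=1$, $r=11$ and $n=14$. Then $G=(x_2)_+$ on $\Omega$, and
$$\alpha=\frac{27}{11}<\min\Big(\frac{29}{11},\frac d2\Big)=\min\Big(\beta,\frac d2\Big).\tag{13}$$
Fix an integer $C_0$, and let $\mathcal E$ be the event that $\sup_k\|v_k\|_{L^\infty(S)}\le C_0$. We first show that $\mathbb P(\mathcal E)=0$.

**1. Energy bounds.** Apply Lemma 2.8 to $q_k$, using $|G|\le1$. Then apply it to $v_k$, with steps $\rho_k\mathbf 1_k$ and targets $q_{k-1}(Y_k)$. In both cases the right side is at most $\sigma_\ell$ for $k\in I$. By (2), every sample path satisfies
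$$\max_{k\in I}\big(\|q_k\|_{\eta_k}^2+\|v_k\|_{\eta_k}^2\big)+\sum_{k\in J}\rho_k\big((\Delta_1^k)^2+\mathbf 1_k(\Delta_0^k)^2\big)\preceq t.\tag{14}$$
In particular, $q_k$ and $v_k$ are moderate.

Lemma 2.6 with $m=0$ gives $|\sum_{k\in J}\rho_k\Delta_1^k\varphi(Y_k)|\preceq t^{1/2}$. This sum differs from $t\int(G-\bar q)\varphi\,d\mu$ by a martingale sum whose second moment is $\preceq t$, by (14). Therefore
$$\mathbb E\Big|\int(\bar q-G)\varphi\,d\mu\Big|^2\preceq t^{-1}\preceq h^d.\tag{15}$$

**2. Recovering $\bar q$ through the controls.** For $x\in\Omega$, let $u=x/\sqrt{x_1}$ be its unique preimage under $H$. Both $u_1$ and $|u|$ are of order $h^{1/2-\kappa}$. Put $b=h^{1/2+2\kappa}$, and take $\psi$ as in section 2.5. We claim that
$$b^{-d}\int_S\bar q(H(u'))\,\psi\Big(\frac{u'-u}b\Big)du'=\bar q(x)+O(h^\infty).\tag{16}$$

Write $u'=u+by$. For $|y|\le h^{-\kappa/2}$, we have $u'\in S$ and $u'_1>0$, so that
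$$H(u')-x=b(u_1y+y_1u)+b^2y_1y=O(h^{1+\kappa/2}).$$
Expand $\bar q$ at $x$ to degree $m-1$. By moderation, the remainder is $O(h^{-A+m\kappa/2})$. The expansion is a polynomial in $y$, with constant term $\bar q(x)$ and coefficients $O(h^{-A})$. The region $|y|>h^{-\kappa/2}$ contributes $O(h^\infty)$, both for this polynomial and for $\bar q\circ H$. Finally, $\psi$ has integral $1$ and all its other moments vanish. Since $m$ is arbitrary, (16) follows.

**3. Boundedness passes from time $0$ to time $1$.** Define
$$R(x)=\frac1{tb^d}\sum_{k\in J}\rho_k\mathbf 1_k\Delta_0^k\,\psi\Big(\frac{U_k-u}b\Big).$$
Apply Lemma 2.6 to $v_k$ with $m$ large. On $\mathcal E$, use the bound $C_0$ inside $S$ and moderation outside $S$. This gives $|R(x)|\le C(th^d)^{-1}\preceq1$.

Separating each summand from its conditional mean, we have
$$R(x)=2^{-d-1}b^{-d}\int_S(\bar q\circ H-\bar v)(u')\,\psi\Big(\frac{u'-u}b\Big)du'+Z(x).$$
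Here $Z(x)$ is a martingale sum, and (14) gives $\mathbb EZ(x)^2\preceq t^{-1}b^{-2d}\preceq1$. On $\mathcal E$, the contribution of $\bar v$ is bounded. Hence (16) yields
$$|\bar q(x)|\preceq1+|Z(x)|\qquad(x\in\Omega).$$

Apply Markov's inequality to $\int_\Omega Z^2$ and to (15). On $\mathcal E$, outside an event of probability at most $2\ell^{-2}$,
$$\|\bar q\|_{L^2(\Omega)}\preceq h^{d/2},\qquad\Big|\int(\bar q-G)\varphi\,d\mu\Big|\preceq h^{d/2}.\tag{17}$$

**4. Unboundedness.** The Jacobian of $H$ is $2u_1^d$ where $u_1>0$. So $\omega'$ has density at most $Ch^{-d/2}$ on $\Omega$. When (17) holds, the Cauchy–Schwarz inequality gives $|\int(\bar q-G)\varphi\,d\omega'|\preceq h^{d/2}$. Lemma 2.7 with $M=1$ then gives
$$h^\alpha\preceq\Big|\int G\varphi\,d\omega\Big|\preceq h^\beta+h^{d/2}.$$
For small $\kappa$, this contradicts (13) at every large good $\ell$. Thus $\mathbb P(\mathcal E)=0$ for every $C_0$, and $(v_k)$ is almost surely unbounded on $S$.

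**5. The sign.** Let $\tau$ be the reflection in the first coordinate. It commutes with $H$ and $F_{11}$, and $G\circ\tau=-G$. Replacing every $U_k$ by $\tau U_k$ preserves the law of the drawings. It changes $q_k$ into $-q_k\circ\tau$ and $v_k$ into $-v_k\circ\tau$.

The events $\{\inf_k\min_Sv_k=-\infty\}$ and $\{\sup_k\max_Sv_k=+\infty\}$ therefore have the same probability. Their union has probability $1$, so each has probability at least $1/2$. Since each $v_k$ is bounded and $V_0^k(0)\le\min_Sv_k$, the theorem follows. □

*Remark 3.2.* We do not know whether five is the smallest number of continuous control variables for such an example, or whether the probability $1/2$ can be replaced by $1$.

## References

[AMS07] A. Antos, R. Munos, and Cs. Szepesvári, *Fitted Q-iteration in continuous action-space MDPs*, NIPS, 2007.

[Bai95] L. Baird, *Residual algorithms: reinforcement learning with function approximation*, ICML, 1995.

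[BGRS06] K. Barty, P. Girardeau, J.-S. Roy, and C. Strugarek, *A Q-learning algorithm with continuous state space*, preprint, September 2006.

[CC15] X. Chen and T.M. Christensen, *Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions*, J. Econometrics **188** (2015).

[CHM08] P.-A. Cornillon, N. Hengartner, and E. Matzner-Løber, *Recursive bias estimation and $L_2$ boosting*, arXiv:0801.4629, 2008.

[CLW96] N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth, *Worst-case quadratic loss bounds for prediction using linear functions and gradient descent*, IEEE Trans. Neural Networks **7** (1996).

[DB16] A. Dieuleveut and F. Bach, *Nonparametric stochastic approximation with large step-sizes*, Ann. Statist. **44** (2016).

[FS20] S. Fischer and I. Steinwart, *Sobolev norm learning rates for regularized least-squares algorithms*, J. Mach. Learn. Res. **21** (2020).

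[Gor95] G.J. Gordon, *Stable function approximation in dynamic programming*, ICML, 1995.

[HCK26] M. Haußmann, M.M. Çelikok, and M. Kandemir, *Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates*, arXiv:2605.05791, 2026.

[HL26] Y. Hou and Y. Li, *Kernel ridge regression over Hölder classes: function and derivative losses*, arXiv:2607.26065, 2026.

[New97] W.K. Newey, *Convergence rates and asymptotic normality for series estimators*, J. Econometrics **79** (1997).

[OS02] D. Ormoneit and Ś. Sen, *Kernel-based reinforcement learning*, Machine Learning **49** (2002).

[PD05] R.B. Platte and T.A. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal. **43** (2005).

[SHS06] I. Steinwart, D. Hush, and C. Scovel, *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels*, IEEE Trans. Inform. Theory **52** (2006).

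[SS04] Cs. Szepesvári and W.D. Smart, *Interpolation-based Q-learning*, ICML, 2004.

[TS93] S. Thrun and A. Schwartz, *Issues in using function approximation for reinforcement learning*, Proc. Connectionist Models Summer School, 1993.

[TV96] J.N. Tsitsiklis and B. Van Roy, *Feature-based methods for large scale dynamic programming*, Machine Learning **22** (1996).

[Wan26] S. Wang, *Q-learning with stable infinite-dimensional linear function approximation*, arXiv:2608.22636, 2026.

[WD92] C. Watkins and P. Dayan, *Q-learning*, Machine Learning **8** (1992).

[Wen05] H. Wendland, *Scattered data approximation*, Cambridge University Press, 2005.
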